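# On the Threshold for Estimating the Community Ratio of the Sparse Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the sparse stochastic block model on $n$ nodes with community proportions $\frac1{1+r},\frac r{1+r}$, common expected degree $d$, and a fixed second eigenvalue $\lambda$ with $0<|\lambda|<1$. Liu (2017) estimated the ratio $r\ge1$ from an Ising log partition function when $\lambda<0$, $d$ is large and $r$ is not too close to $1$. We determine how far $d$ can be lowered, by any method, for ratios below
$$r_*(\lambda)=\max\Big\{\frac{2}{1+|\lambda|},\ 2+\sqrt3-C_0|\lambda|\Big\},$$
where $C_0$ is an absolute constant.

If $d\lambda^2\le 1+O(n^{-1/3})$, the models with any two such ratios are mutually contiguous. So these ratios cannot be estimated at the Kesten–Stigum threshold $d\lambda^2=1$, although the graph is already distinguishable there from an Erdős–Rényi graph. If $n^{1/3}(d\lambda^2-1)\to+\infty$, with $d$ bounded and $d,\lambda$ known, a signed count of theta graphs estimates $r$ consistently.

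The constant $2+\sqrt3$ cannot be increased. On any compact interval of larger ratios with $1+r\lambda>0$, an exponential-time estimator that knows $d,\lambda$ is consistent at the threshold.

## 1 Introduction

In the stochastic block model (SBM), each node is placed in a hidden community, and pairs of nodes are joined independently with probabilities that depend on their communities. *Clustering* asks for the communities. *Parameter estimation* asks only for their proportions and the connection probabilities.

We study the model $SBM(d,\lambda,r,n)$ of Liu (2017). The $n$ nodes independently join community $0$ or $1$ with probabilities $\frac1{1+r}$ and $\frac r{1+r}$, where $r\ge1$ and $1+r\lambda\ge0$. The connection probabilities are
$$\frac dn\begin{pmatrix}1+r\lambda&1-\lambda\\ 1-\lambda&1+\lambda/r\end{pmatrix}.$$
Both communities have expected degree $d$. The limiting laws of the degrees and of the short cycle counts do not involve $r$, which makes $r$ the hardest of the three parameters to see. We ask when it can be estimated at all.

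### 1.1 Related work on sparse stochastic block model

Liu (2017) estimates $r$ by inverting the expected log partition function of an antiferromagnetic Ising model on the graph. The assumptions are $\lambda<0$, $d\ge C_1(\lambda)$ and $r-1\ge C_2(\lambda)d^{-1/4}$. For fixed parameters with $d\lambda^2>1$, consistent estimation follows from Abbe, Li and Sly (2023), who build on Bordenave, Lelarge and Massoulié (2015).

The known lower bounds pass through the Erdős–Rényi graph $\mathcal G(n,d/n)$. Mossel, Neeman and Sly (2015) proved contiguity to it for $r=1$ and $d\lambda^2<1$. Banks, Moore, Neeman and Netrapalli (2016) gave conditions for unequal communities. Mossel, Sly and Sohn (2024) proved contiguity strictly below the weak recovery threshold. As they point out, it fails at $d\lambda^2=1$, where short cycles separate the two models. These results therefore do not decide whether $r$ can be estimated when $d\lambda^2\to1$.

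The value $r=2+\sqrt3$ is known from reconstruction on trees. Borgs, Chayes, Mossel and Roch (2006) showed that the Kesten–Stigum bound is tight for nearly symmetric binary channels. On regular trees, Liu and Ning (2019) showed that it is not tight for $r>2+\sqrt3$, and that it is tight at large degree for $r<2+\sqrt3$. For the SBM, see Caltagirone, Lelarge and Miolane (2016) and Ricci-Tersenghi, Semerjian and Zdeborová (2019). Non-reconstruction says that the correlation with the labels tends to zero. It does not bound the information about $r$: by Theorem 2.1 below, $r$ can be estimable while $d\lambda^2\to1$.

The work closest in spirit is that of Du and Huang (2026a,b) on the critical Sherrington–Kirkpatrick model. They compare its Ising and spherical versions and show that the overlap has order $n^{-1/3}$. Their disorder is Gaussian and their spins are symmetric. Here the graph is sparse, the labels are skewed, and the method is different.

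### 1.2 Motivation and technique

At the threshold, two block models must be compared directly. We expose the nodes one at a time and argue in three steps.

First, we show that two posterior samples have overlap $O(n^{-1/3})$ in $L^4$. We combine a cavity computation (Talagrand, 2011) with the device of revealing a few labels (Montanari, 2008; Coja-Oghlan, Krzakala, Perkins and Zdeborová, 2018). This yields a differential inequality in the spirit of Aizenman and Barsky (1987).

Second, we show that all but the last $O(n^{2/3})$ nodes carry little information about $r$. The reason is that the recursion for posterior pair correlations does not involve $r$ at leading order.

Third, we replace the edges of the last nodes by pure noise and bound the relative entropy in both directions. For the harder direction, we view these edges as a noisy copy of those of a stronger model, and apply the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen (2013).

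Our first estimator is related to the long-armed stars of Hopkins and Steurer (2017). Our second uses the amplification of a few revealed labels, as in Kanade, Mossel and Schramm (2016), followed by star counts like those of Abbe, Li and Sly (2023).

### 1.3 Outline

Section 2.1 estimates $r$ above the critical window. Section 2.2 gives the matching lower bound, which is the main result. Section 2.3 treats $r>2+\sqrt3$. The lemmas are proved in Section 3, and Section 4 lists what remains open.

### 1.4 Notations

Throughout, $\lambda$ is fixed with $0<|\lambda|<1$, the degree $d=d_n$ is bounded, and $n$ is large. Positive constants $C,c$ may depend on fixed parameters but not on $n$. We write $\mathbb P_r$ for $SBM(d,\lambda,r,n)$ and $\mathbb Q$ for $\mathcal G(n,p)$, where $p=d/n$. The adjacency matrix is $(A_{uv})$, and $G_k$ is the graph induced on $[k]=\{1,\dots,k\}$.

Tensors carry the Euclidean norm $|\cdot|$. Let $\langle\cdot\rangle$ be the law of a random vector $X$, and let $X^1,X^2$ be independent copies. We put
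$$R=X^1\cdot X^2,\qquad T_i=\langle X^{\otimes i}\rangle,\qquad\text{so that}\quad |T_i|^2=\langle R^i\rangle .$$
The expected squared norm of a conditional expectation cannot decrease when more is observed or when coordinates are appended. We call this fact *monotonicity*.

## 2 Main results

Put $a=\sqrt r$, $b=1/\sqrt r$ and $s=a-b$. Give node $u$ the *label* $x_u=a$ in community $0$ and $x_u=-b$ in community $1$. Then
$$\mathbb Ex_u=0,\qquad \mathbb Ex_u^2=1,\qquad x_u^2=1+sx_u,\qquad \mathbb Ex_u^3=s,$$
and $uv$ is an edge with probability $p(1+\lambda x_ux_v)$. The quantity $s^2=r+r^{-1}-2$ increases with $r$ and equals $2$ at $r=2+\sqrt3$. Let
$$\eta_{uv}=\lambda\,\frac{A_{uv}-p}{1-p},\qquad \kappa=\frac{\lambda^2p}{1-p}.$$
Under $\mathbb Q$ the $\eta_{uv}$ are independent with mean $0$ and variance $\kappa$. Given the labels, the graph has density $\prod_{u<v}(1+x_ux_v\eta_{uv})$ with respect to $\mathbb Q$.

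### 2.1 Estimating $r$ above the critical window

Write $\theta=d\lambda^2=1+\varepsilon$ and $\nu=n\varepsilon^3$. When $\nu>1$, let $L=\lceil 2\log\nu/\log\theta\rceil$.

A *theta graph* consists of two branch nodes joined by three internally disjoint paths, its arms. Let $F$ be a theta graph whose arm lengths are independent and uniform on $\{L+1,\dots,2L\}$. Let $H$ be its image under a uniform injection into $[n]$. Averaging over $H$ defines the statistic
$$\Theta=\mathbb E_H\prod_{uv\in H}\frac{\eta_{uv}}{\kappa}.$$

**Theorem 2.1.** *Fix $r\ge1$ with $1+r\lambda\ge0$. If $\nu\to+\infty$, then*
$$\mathbb E_r(\Theta-s^2)^2\le C\,\frac{\log^2\nu}{\nu}.$$
*Hence, for known $d$ and $\lambda$, the root $\hat r\ge1$ of $\hat r+\hat r^{-1}-2=\max\{\Theta,0\}$ is consistent.*

*Proof.* With $\lambda'=\lambda(1-2p)/(1-p)$,
$$\mathbb E[\eta_{uv}\mid x]=\kappa x_ux_v,\qquad \mathbb E[\eta_{uv}^2\mid x]=\kappa(1+\lambda'x_ux_v).$$
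So the product over any theta graph has mean $(\mathbb Ex_u^3)^2=s^2$.

Let $(F',H')$ be an independent copy of $(F,H)$, and let $J=H\cap H'$. Write $v(J),e(J),c(J)$ for its numbers of nodes, edges and components. If $J$ is empty, the product of the two terms has mean $s^4$.

Otherwise $H\cup H'$ is connected and has minimum degree two. Its number of edges exceeds its number of nodes by at least $1$ and at most $2+c(J)$. It therefore splits into at most $3(2+c(J))$ paths whose interior nodes have degree two. The edges of one such path are either all shared or all unshared. Integrating out the interior labels of a path of length $j$ from $u$ to $v$ leaves $1+\lambda'^jx_ux_v$ or $x_ux_v$, respectively. So the mean of the product is at most $C^{c(J)}(n/\theta)^{e(J)}$ in absolute value.

Consider a subgraph $J$ of $F$ and an embedding $\phi$ of $J$ into $F'$. Since $L=o(n^{1/3})$, the two injections agree along $\phi$ with probability at most $2n^{-v(J)}$. Therefore
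$$\operatorname{Var}\Theta\le 2\,\mathbb E_{F,F'}\sum_{(J,\phi),\,J\neq\emptyset}C^{c(J)}\,n^{e(J)-v(J)}\,\theta^{-e(J)}.\tag{1}$$
The weight in (1) is multiplicative over components, so we count connected pairs $(J,\phi)$.

Call $J$ *small* if it is a tree with at most one node of degree three. Fix its number of edges. There are $O(L)$ paths, each with $O(L)$ embeddings. There are $O(L^2)$ other small trees, each with $O(1)$ embeddings. The small pairs thus have total weight at most
$$CL^2n^{-1}\sum_{j\ge0}\theta^{-j}\le C\log^2\nu/\nu.$$

Any other connected $J$ contains $i\in\{1,2,3\}$ complete arms, so it has $e(J)>L$ and $e(J)-v(J)=i-2$. It contains both branch nodes, so at most one such component occurs in a term of (1).

* If $i=1$, both branch nodes have degree three in $J$. There are $O(L^4)$ choices, each with $O(1)$ embeddings. An arm of $F$ and an arm of $F'$ must have equal lengths, which has probability $O(1/L)$.
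* If $i=2$, then $J$ is a cycle with $0$, $1$ or $2$ pendant paths. The numbers of pairs are $O(L)$, $O(L)$ and $O(L^2)$. The required length coincidences have probabilities $O(1/L)$, $O(1/L)$ and $O(1/L^2)$.
* If $i=3$, there are $O(1)$ pairs, and the required coincidences have probability $O(1/L^3)$.

The expected total weight of these pairs is at most $C\theta^{-L}\sum_{i=1}^3(n/L^3)^{i-2}\le C/\nu$. So (1) is at most $2[(1+C/\nu)e^{C\log^2\nu/\nu}-1]$, which proves the theorem. ∎

### 2.2 Contiguity up to the critical window

Let $C_0\ge20$ be the absolute constant fixed in the proof of Lemma 3.1.

**Condition 2.2.** $\displaystyle 1\le r<r_*(\lambda)=\max\Big\{\frac2{1+|\lambda|},\ 2+\sqrt3-C_0|\lambda|\Big\}$.

*Remark 2.3.* This is a nondegenerate interval for every $\lambda$, of either sign. At the threshold $|\lambda|=d^{-1/2}$, so $r_*=2+\sqrt3-O(d^{-1/2})$. The condition implies $r|\lambda|<1$.

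**Theorem 2.4.** *Let $r$ and $r'$ satisfy Condition 2.2, and suppose that*
$$\limsup_{n\to\infty}\,n^{1/3}(d\lambda^2-1)<+\infty .$$
*Then $\mathbb P_r$ and $\mathbb P_{r'}$ are mutually contiguous: for any events $E_n$, $\mathbb P_r(E_n)\to0$ if and only if $\mathbb P_{r'}(E_n)\to0$.*

Together with Theorem 2.1, this locates the threshold for estimating $r$.

**Corollary 2.5.** *Let $d$ and $\lambda$ be known, and let $r$ range over a subset of $[1,r_*(\lambda))$ with at least two elements. A consistent estimator of $r$ exists if and only if $n^{1/3}(d\lambda^2-1)\to+\infty$.*

*Proof.* Sufficiency is Theorem 2.1. If the condition fails, Theorem 2.4 applies along a subsequence. Along it, an estimator that converges to $r$ under $\mathbb P_r$ also converges to $r$ under $\mathbb P_{r'}$. ∎

*Proof of Theorem 2.4.* Deleting edges independently lowers $d$, does not require knowledge of $r$, and preserves contiguity. So we may assume that
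$$d\lambda^2=1+t_0n^{-1/3}\quad\text{for a fixed }t_0\ge0 .\tag{2}$$
Then $1\le\kappa n\le1+Cn^{-1/3}$.

We need an auxiliary model in which a few nodes carry a stronger signal. Fix $w\in(1,2]$ with $w^2r|\lambda|<1$. If $r<2/(1+|\lambda|)$, require also that $r(1+w|\lambda|)<2$. For $S\subset[n]$, set $z_v=wx_v$ on $S$ and $z_v=x_v$ off $S$. Let $\mathbb P_r^S$ be the model with edge probabilities $p(1+\lambda z_uz_v)$. Thus $\mathbb P_r^\emptyset=\mathbb P_r$.

The next three lemmas assume (2) and Condition 2.2. The first is the key estimate, and the other two rest on it.

**Lemma 2.6.** *Let $|S|=O(n^{2/3})$. For $k\le n$, let $\langle\cdot\rangle_k$ be the law of $X=\sqrt\kappa\,(z_1,\dots,z_k)$ given $G_k$ under $\mathbb P_r^S$. Then $\mathbb E\langle R^4\rangle_k\le Cn^{-4/3}$.*

Fix $M\ge1$ and put $k_0=\lfloor(1-Mn^{-1/3})/\kappa\rfloor$, so that $0<n-k_0=O(n^{2/3})$.

**Lemma 2.7.** *The laws of $G_{k_0}$ under $\mathbb P_r$ and $\mathbb P_{r'}$ are within total variation distance $CM^{-1/4}$, where $C$ does not depend on $M$.*

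Let $\tilde{\mathbb P}_r$ draw $G_{k_0}$ from $\mathbb P_r$ and join every remaining pair independently with probability $p$.

**Lemma 2.8.** *For fixed $M$, both $\mathrm{KL}(\mathbb P_r\|\tilde{\mathbb P}_r)$ and $\mathrm{KL}(\tilde{\mathbb P}_r\|\mathbb P_r)$ are bounded in $n$.*

Any two laws satisfy $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$. So $\mathbb P_r$ and $\tilde{\mathbb P}_r$ are mutually contiguous, and the same holds for $r'$.

Suppose that $\mathbb P_{r'}(E_n)\to0$. The function $\varphi_n=\tilde{\mathbb P}_r(E_n\mid G_{k_0})$ does not depend on $r$, and
$$\zeta_n^2:=\mathbb E_{r'}\varphi_n=\tilde{\mathbb P}_{r'}(E_n)\to0.$$
Let $B_n=\{\varphi_n>\zeta_n\}$, an event determined by $G_{k_0}$. Markov's inequality gives $\mathbb P_{r'}(B_n)\le\zeta_n$. By Lemma 2.7, $\mathbb P_r(B_n)\le\zeta_n+CM^{-1/4}$.

Also $\tilde{\mathbb P}_r(E_n\setminus B_n)\le\zeta_n$, so $\mathbb P_r(E_n\setminus B_n)\to0$. Hence $\limsup\mathbb P_r(E_n)\le CM^{-1/4}$. Let $M\to\infty$, and then exchange $r$ and $r'$. ∎

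### 2.3 Estimating $r$ at the threshold when $r>2+\sqrt3$

The next result shows that Theorem 2.4 does not extend past $2+\sqrt3$.

**Theorem 2.9.** *Let $2+\sqrt3<r_1<r_2$ and $1+r_2\lambda>0$. There is $d_*<\lambda^{-2}$ such that, for known $\lambda$ and known $d\ge d_*$, a single randomized estimator is consistent for every $r\in[r_1,r_2]$.*

*Proof.* Consider a Galton–Watson tree with Poisson offspring of mean $(1-g)/\lambda^2$. The root has a label $x$ with the prior law. Given the label $x'$ of its parent, a child's label $x''$ has density $1+\lambda x'x''$ with respect to the prior. Each label is revealed independently with probability $h$. Let $m$ be the conditional mean of $x$ given the tree and the revealed labels.

**Lemma 2.10.** *There are $q_*,C_*>0$ such that $\mathbb Em^2>q_*$ whenever $r\in[r_1,r_2]$, $g>0$ is small enough, and $h=C_*g^2$.*

Fix a small $g<1/2$, to be chosen below, and let $h=C_*g^2$. By martingale convergence, for each $r$ some finite-depth posterior mean $\Phi$ satisfies $\mathbb E_r[x\Phi]>q_*$. Regard $\Phi$ as a fixed function of the tree and the revealed communities. Then this expectation is continuous in $r$. By compactness, finitely many such rules, all bounded by $\sqrt{r_2}$, cover $[r_1,r_2]$.

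Put $d_*=(1-g/2)/\lambda^2$, and delete edges at random so that $d=d_*$. Split the nodes into $V_1,V_2,V_3$ with $\kappa|V_1|\to1-g$ and $|V_2|,|V_3|\ge gn/5$.

Mark each node of $V_1$ independently with probability $h$. For every rule and every assignment of communities to the marked nodes, apply the rule around each node of $G[V_1]$. Use the value $0$ where the neighbourhood is not a tree. With high probability this produces at most $O(4^{hn})$ candidate vectors $\hat x$. Put
$$\tau(\hat x)=\kappa\sum_{v\in V_1}\hat x_vx_v.$$

A sparse block model with finitely many types converges locally in probability to its multitype Poisson tree. That is, empirical averages of bounded functions of finite typed neighbourhoods converge in probability to their expectations on the tree (van der Hofstad, 2024, Chapter 3). So with high probability the true assignment and a suitable rule give $\tau\ge q_*/2$.

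For $u\notin V_1$ and $i\in\{2,3\}$, let
$$e_i(u)=\sum_{I\subset V_1,\,|I|=i}\ \prod_{v\in I}\hat x_v\eta_{uv}.$$
Condition on the labels, marks and edges in $V_1$. For a fixed candidate, these variables are i.i.d. over $u$, with means
$$\mathbb Ee_2(u)=\tau^2/2+O(1/n),\qquad \mathbb Ee_3(u)=s\tau^3/6+O(1/n).$$
Their variances are bounded uniformly in $g$ and $\hat x$, because $|e_i(u)|\le C(1+\deg u)^i$.

Truncate $e_2$ at a constant level that changes its mean by at most $q_*^2/100$. By Hoeffding's inequality, its average over $V_2$ is within $q_*^2/40$ of $\tau^2/2$ except with probability $2e^{-cgn}$, where $c$ does not depend on $g$. Since $h=C_*g^2$, we can fix $g$ so small that this holds for all candidates at once with high probability.

Select the candidate with the largest average. It has $|\tau|\ge q_*/3$. Let $\bar e_2,\bar e_3$ be its untruncated averages over $V_3$. By Chebyshev's inequality,
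$$\frac{9\,\bar e_3^{\,2}}{2\,\bar e_2^{\,3}}=s^2+O_p(n^{-1/2}),$$
and $s^2$ determines $r$. ∎

## 3 Proof of lemmas

We begin with two tools. Lemmas 3.1 and 3.2 and Sections 3.3–3.5 assume (2).

### 3.1 Observing one label through independent channels

Let $x$ be a label. Let $y_1,\dots,y_k$ be bounded observations whose law given $x$ has density $\prod_i(1+xy_i)$ with respect to a product measure $\mathbb Q$ under which they are centred. Assume $1+xy_i\ge c$ for both values of $x$. Put
$$m_i=\mathbb E[x\mid y_1,\dots,y_i],\qquad q_i=\mathbb Em_i^2,\qquad \sigma_i^2=\mathbb E_{\mathbb Q}y_i^2,\qquad \gamma_i=\sum_{j\le i}\sigma_j^2 .$$
Let $V(m)=1+sm-m^2=(a-m)(m+b)$.

Write $m=m_i$ and $y=y_{i+1}$. Given the past, $y$ has density $1+my$. Bayes' rule gives
$$m_{i+1}=m+\frac{yV(m)}{1+my},\qquad V(m_{i+1})=\frac{V(m)V(y)}{(1+my)^2}.\tag{3}$$
Multiplying out verifies the identity
$$\frac{V(m)^2}{1+my}=1+(2s-y)m+m^2K(m,y),\qquad K(m,y)=\frac{(m+y-s)^2}{1+my}-2 .$$
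Since $(m_i)$ is a centred martingale, we obtain
$$q_{i+1}-q_i=\sigma_{i+1}^2+\mathbb E\,\mathbb E_{y\sim\mathbb Q}\big[m_i^2y^2K(m_i,y)\big].\tag{4}$$
This is a form of the merging step of Borgs et al. (2006). As $K$ is bounded and $q_i\le1$,
$$|q_{i+1}-q_i-\sigma_{i+1}^2|\le C\sigma_{i+1}^2q_i,\qquad q_i\le C\gamma_i.\tag{5}$$

From now on $\eta_v=\lambda(A_v-p)/(1-p)$, where $A_1,\dots,A_k$ are independent Bernoulli$(p)$ under $\mathbb Q$.

**Lemma 3.1.** *Assume Condition 2.2. Let $k\le n$ and $y_v=\bar z_v\eta_v$, where the $\bar z_v$ are numbers with $|\bar z_v|\le wa$. Then $q_k\le\gamma_k-c\gamma_k^2+C\gamma_k/n$.*

*Proof.* Here $|y_v|\le wa|\lambda|$, $\sigma_v^2\le C/n$ and $\gamma_k\le32$. It suffices to prove
$$q_{i+1}-q_i\le\sigma_{i+1}^2(1-c\gamma_i),\tag{6}$$
because $2\sum_{i<k}\sigma_{i+1}^2\gamma_i=\gamma_k^2-\sum_i\sigma_i^4$.

*Case $r<2/(1+|\lambda|)$.* The function $K$ is convex in $m\in[-b,a]$, with
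$$K(a,y)+2=b(b+y),\qquad K(-b,y)+2=a(a-y).$$
So $K\le r(1+w|\lambda|)-2<0$. By (5), $q_i\ge\gamma_i/2$ until $q_i$ first exceeds a small constant. Since $q_i$ is nondecreasing and $\gamma_i\le32$, we get $q_i\ge c\gamma_i$ for all $i$. Now (4) gives (6).

*Case $r<2+\sqrt3-C_0|\lambda|$.* Here $|\lambda|<3/C_0$, $a<2$ and $|y|\le4|\lambda|$. Once $C_0$ is large, the constants $C$ below are absolute and do not depend on $C_0$. By (3) and Taylor expansion in $y$,
$$\mathbb E[V(m_{i+1})^2\mid m_i=m]=V(m)^2\,\mathbb E_{\mathbb Q}\frac{V(y)^2}{(1+my)^3}\le V(m)^2\Big(1+\sigma_{i+1}^2\big(6-\alpha-6V(m)\big)\Big),$$
where $\alpha=2-s^2-C|\lambda|\le2$. We have $2-s^2\ge\frac12(2+\sqrt3-r)$, so $\alpha\ge(C_0/2-C)|\lambda|>0$.

Let $\omega_i=\mathbb EV(m_i)^2$. Since $V\ge0$ and $\mathbb EV(m_i)\le1$, Cauchy–Schwarz gives $\mathbb EV(m_i)^3\ge\omega_i^2$. Hence
$$\omega_{i+1}\le\omega_i+\sigma_{i+1}^2\,\omega_i(6-\alpha-6\omega_i),\qquad\omega_0=1 .$$
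The right side increases with $\omega_i\in[0,1]$. At $\omega_i=1-\alpha\gamma_i/400$, it is at most $\omega_i-\alpha\sigma_{i+1}^2/4$. By induction, $\omega_i\le1-\alpha\gamma_i/400$.

Finally, $\omega_i=1+\mathbb E[m_i^2K(m_i,0)]$ and $|K(m,y)-K(m,0)|\le C|\lambda|$. So (4) and (5) give
$$q_{i+1}-q_i\le\sigma_{i+1}^2\big(1-(\alpha/400-C|\lambda|)\gamma_i\big).$$
This is (6) when $C_0$ is a large enough absolute constant. ∎

### 3.2 Adding one node

Let $k\le n$. Let $\langle\cdot\rangle$ be any law of $(z,z_1,\dots,z_k)$ whose coordinates are bounded by a constant $B$ with $|\lambda|B^2<1$. Assume that, given $z_1,\dots,z_k$, the variable $z$ has mean $0$ and nonrandom variance $\chi$.

A new node carrying $z$ is joined to each $v\le k$ independently with probability $p(1+\lambda zz_v)$. Let $A=(A_v)$ record its edges, and let $|A|$ be their number. Put $X=\sqrt\kappa\,(z_1,\dots,z_k)$ and
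$$\psi=\prod_v(1+zz_v\eta_v),\qquad D=\langle\psi\rangle,\qquad N=\langle zX^{\otimes(\ell-1)}\psi\rangle .$$
Then $D$ is the density of $A$ with respect to $\mathbb Q$, and
$$\Gamma_\ell:=\mathbb E\big|\mathbb E[zX^{\otimes(\ell-1)}\mid A]\big|^2=\mathbb E_{\mathbb Q}\frac{|N|^2}{D}.$$

**Lemma 3.2.** *The following hold uniformly over such laws.*

1. *For $\ell\in\{2,3\}$, $\ |\Gamma_\ell-\chi^2\langle R^\ell\rangle|\le C\langle|R|^{\ell+1}\rangle$.*
2. *$\mathbb E_{\mathbb Q}D\log D\le C\langle R^2\rangle$. For two laws $\langle\cdot\rangle,\langle\cdot\rangle'$ with $\chi=1$,*
$$\mathbb E_{\mathbb Q}D\log\frac D{D'}\le C\Big(\kappa^2\sum_{u\ne v}\big(\langle z_uz_v\rangle-\langle z_uz_v\rangle'\big)^2+\langle|R|^3\rangle+\langle|R|^3\rangle'\Big).$$
3. *Assume Condition 2.2 and $B=wa$, and let $z$ be a label independent of $X$. With $\delta=|T_4-T_3\otimes T_1|$,*
$$\Gamma_3\le\langle R^3\rangle-c\langle R^4\rangle+C\delta^2+Cn^{-4}.$$

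*Proof.* Expand functions of $A$ as $F=\sum_{I\subset[k]}f_I\eta_I$, where $\eta_I=\prod_{v\in I}\eta_v$. Let $F_i$ be the part with $|I|=i$. Write $\|F\|^2=\mathbb E_{\mathbb Q}|F|^2$ and $\|F\|_*^2=\mathbb E_{\mathbb Q}\Lambda^{|A|}|F|^2$. Here $\Lambda\ge1$ is an arbitrary constant, which may increase from line to line. Note that $D+1/D\le C\Lambda^{|A|}$ for large $\Lambda$.

For one coordinate,
$$\mathbb E_{\mathbb Q}\Lambda^{A_v}(f+f'\eta_v)^2\le(1+2\Lambda p)f^2+(1+2\Lambda)\kappa f'^2.$$
Inequalities between positive quadratic forms tensorize, so
$$\|F\|_*^2\le C\sum_I(C\kappa)^{|I|}|f_I|^2.\tag{7}$$

Write $z_I=\prod_{v\in I}z_v$. For $i\ge1$ and a scalar variable $\phi$ with $|\phi|\le C^i$,
$$\kappa^i\sum_{|I|=i}|\langle\phi z_IX^{\otimes j}\rangle|^2\le\frac1{i!}|\langle\phi X^{\otimes(i+j)}\rangle|^2\le\frac{C^{2i}}{i!}\langle|R|^{i+j}\rangle.\tag{8}$$
The assumption on $z$ gives $D_0=1$, $D_1=0$, $N_0=0$ and $\|N_1\|^2=\chi^2\langle R^\ell\rangle$. Since $|R|\le C$, (7) and (8) give
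$$\|D-1\|_*^2\le C\langle R^2\rangle,\qquad \|D_{\ge3}\|_*^2\le C\langle|R|^3\rangle,\qquad \|N_{\ge2}\|_*^2\le C\langle|R|^{\ell+1}\rangle.\tag{9}$$
Conclusion 2 follows from (7), (9) and $\mathbb E_{\mathbb Q}D\log(D/D')\le\mathbb E_{\mathbb Q}(D-D')^2/D'$.

*Conclusion 1.* Put $Z=N-DN_1=N_{\ge2}-(D-1)N_1$. Then
$$|N|^2/D=2N\cdot N_1-D|N_1|^2+|Z|^2/D.$$
Since $\eta_v^2$ is affine in $\eta_v$, orthogonality yields
$$\mathcal E:=\Gamma_\ell-\|N_1\|^2=-\mathbb E_{\mathbb Q}\big[D_2|N_1|^2\big]+\mathbb E_{\mathbb Q}\frac{|Z|^2}D .\tag{10}$$
We claim that, for linear functions $F=\sum_vf_v\eta_v$ and $F'=\sum_vf_v'\eta_v$,
$$\big|\mathbb E_{\mathbb Q}[D_2\,F\cdot F']\big|\le C\|D_2\|\,\|F\|\,\|F'\|,\qquad \|(D-1)F\|_*^2\le C\langle|R|\rangle\|F\|^2.\tag{11}$$
The first bound is Cauchy–Schwarz on the coefficients, and holds for any homogeneous quadratic in place of $D_2$.

For the second, use $|F|^2\le C(1+|A|)\sum_v|\eta_v||f_v|^2$. For each $v$, write $D-1=P+\eta_vP'$ with $P,P'$ not depending on $A_v$. Neither has a constant term, so (7) and (8) give $\|P\|_*^2+\|P'\|_*^2\le C\langle|R|\rangle$. Together with $\mathbb E_{\mathbb Q}|\eta_v|\le C\kappa$, this proves (11). Conclusion 1 follows from (9)–(11) and Hölder's inequality.

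*Conclusion 3.* Let $\ell=3$, $\rho=\langle R^4\rangle^{1/4}$, $m=T_1$ and $q=|m|^2=\langle R\rangle\le\rho$. Let $t\in(0,1)$ be a small constant. If $\delta>t^4\rho^2$, then $\rho^4\le t^{-8}\delta^2$, and conclusion 1 already gives the claim. So assume $\delta\le t^4\rho^2$.

We first show that every $T_i$ is close to $m^{\otimes i}$. Write $m=\mu e$ with $e$ a unit vector and $\mu=\sqrt q$. Decompose $X=\tau e+X^\perp$, so that $R=\tau^1\tau^2+R^\perp$. Projecting $T_4-T_3\otimes m$ onto $(e^\perp)^{\otimes4}$ and onto $e^{\otimes4}$ gives
$$\langle(R^\perp)^4\rangle\le\delta^2,\qquad \tfrac14\langle(\tau-\mu)^4\rangle\le\langle(\tau^3-\mu^3)(\tau-\mu)\rangle\le\delta .$$
Hence both $R$ and $X\cdot m=\mu\tau$ are within $Ct\rho$ of $q$ in $L^4$. In particular $q\ge(1-Ct)\rho$. These variables are bounded, so Hölder's inequality gives
$$|T_i-m^{\otimes i}|^2=\langle R^i\rangle-2\langle(X\cdot m)^i\rangle+q^i\le C^i\,t\,\rho^{\min\{i,4\}}.\tag{12}$$

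Let bars denote the quantities obtained when $X$ is replaced by the constant $m$. Lemma 3.1, with $\bar z_v=\langle z_v\rangle$ and $\gamma_k=q$, gives
$$\bar{\mathcal E}=q^2(q_k-q)\le-cq^4+Cq^3/n.\tag{13}$$

It remains to compare $\mathcal E$ with $\bar{\mathcal E}$. Because $z$ is independent of $X$, the coefficients of $D-\bar D$ and $N-\bar N$ are moments of $z$ times rescaled entries of the tensors in (12). By (7),
$$\|D-\bar D\|_*\le C\sqrt t\,\rho,\qquad \|N_1-\bar N_1\|\le C\sqrt t\,\rho^{3/2},\qquad \|(N-\bar N)_{\ge2}\|_*\le C\sqrt t\,\rho^2 .$$
By (11), the first term of (10) changes by at most $C\sqrt t\rho^4$.

For the second term, (9) and (11) give $\|Z\|_*+\|\bar Z\|_*\le C\rho^2$. Also $|\bar N_1|+|\bar Z|\le C\rho\Lambda^{|A|}$ pointwise, since $|m^{\otimes2}|=q$. From
$$Z-\bar Z=(N-\bar N)_{\ge2}-(D-1)(N_1-\bar N_1)-(D-\bar D)\bar N_1$$
and (11), we get $\|Z-\bar Z\|_*\le C\sqrt t\rho^2$. Therefore
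$$\Big|\mathbb E_{\mathbb Q}\Big[\frac{|Z|^2}D-\frac{|\bar Z|^2}{\bar D}\Big]\Big|\le C\|Z-\bar Z\|_*\|Z+\bar Z\|_*+C\rho\|\bar Z\|_*\|D-\bar D\|_*\le C\sqrt t\,\rho^4 .$$
So $|\mathcal E-\bar{\mathcal E}|\le C\sqrt t\rho^4$, with $C$ independent of $t$. For small $t$, (13) gives $\mathcal E\le-c\rho^4+C\rho^3/n$. Young's inequality finishes the proof. ∎

### 3.3 Proof of Lemma 2.6

By monotonicity we may take $k=n$. Reveal each label independently with probability $h\le2n^{-2/3}$. Let $\langle\cdot\rangle$ be the posterior given the graph and the revealed labels. The functions
$$U(h)=\mathbb E\langle R^3\rangle,\qquad W(h)=\mathbb E\langle R^4\rangle$$
are nonnegative nondecreasing polynomials in $h$, and $U\le W^{3/4}$.

The derivative $U'$ is the sum over $v$ of the increase in $\mathbb E|T_3|^2$ when $z_v$ changes from hidden to revealed. By Cauchy–Schwarz, this increase is at least $c\,\mathbb E|\mathrm{Cov}(X^{\otimes3},z_v)|^2$, where the covariance is taken in the posterior. (It vanishes when $z_v$ is already revealed.) Since $\delta^2=\kappa\sum_v|\mathrm{Cov}(X^{\otimes3},z_v)|^2$, we get
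$$\mathbb E\delta^2\le CU'/n.\tag{14}$$

Now write $U=\kappa\sum_v\mathbb E|\langle z_vX^{\otimes2}\rangle|^2$. The term of a revealed node is at most $C\langle R^2\rangle$. By Cauchy–Schwarz, the revealed nodes together contribute at most $Cn^{-2/3}W^{1/2}$ to $U$.

For a hidden node $v$, let $X_{-v}$ be $X$ without coordinate $v$. Removing this coordinate changes $R$ by $O(1/n)$, so
$$|\langle z_vX^{\otimes2}\rangle|^2=\langle z_v^1z_v^2R^2\rangle\le|\langle z_vX_{-v}^{\otimes2}\rangle|^2+C\big(n^{-1}\langle|R|\rangle+n^{-2}\big).$$
Attach to the graph a new hidden node whose value $z$ is independent and distributed as $z_v$. Deleting $v$ from the enlarged system gives a copy of the original system with $v$ hidden, the new node playing the role of $v$. So monotonicity gives
$$\mathbb E\big[\mathbf 1_{v\text{ hidden}}\,|\langle z_vX_{-v}^{\otimes2}\rangle|^2\big]\le\mathbb E\Gamma_3 .$$

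For $v\in S$, Lemma 3.2(1) bounds the right side by $CW^{3/4}$. For $v\notin S$, Lemma 3.2(3) and (14) bound it by $U-cW+CU'/n+Cn^{-4}$. This last bound is therefore nonnegative, and we may count it $n$ times.

Sum over $v$, using $1\le\kappa n\le1+Cn^{-1/3}$ and $\kappa|S|\le Cn^{-1/3}$. After cancelling $U$ from both sides,
$$cW\le C\big(U'/n+n^{-1/3}W^{3/4}+n^{-2/3}W^{1/2}+n^{-1}W^{1/4}+n^{-2}\big).$$
Young's inequality gives $W\le C'(U'/n+n^{-4/3})$ for a constant $C'$. In terms of $u(\xi)=nU(\xi n^{-2/3})$, this reads
$$u(\xi)^{4/3}\le n^{4/3}W(\xi n^{-2/3})\le C'\big(u'(\xi)+1\big),\qquad0\le\xi\le2.\tag{15}$$

If $u(1)^{4/3}\ge2C'$, then $u'\ge u^{4/3}/(2C')$ on $[1,2]$. Integrating the derivative of $u^{-1/3}$ then gives $u(1)^{-1/3}\ge1/(6C')$. So $u(1)\le C$ in either case. Integrating (15) over $[0,1]$ gives $n^{4/3}W(0)\le C'(u(1)+1)\le C$. ∎

### 3.4 Proof of Lemma 2.7

Let $\mathbf r$ be uniform on $\{r,r'\}$, and draw the labels and the graph from $\mathbb P_{\mathbf r}$. Let $\langle\cdot\rangle_k$ be the posterior given $(\mathbf r,G_k)$, and $\langle\cdot\rangle_k'$ the posterior given $G_k$ alone.

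Under both, $x_{k+1}$ has mean $0$ and variance $1$ given $x_1,\dots,x_k$. So conclusions 1 and 2 of Lemma 3.2 apply with $\chi=1$. By Lemma 2.6 with $S=\emptyset$ and monotonicity, both posteriors have $\mathbb E\langle R^4\rangle\le Cn^{-4/3}$.

For $k\le k_0$, put $g_k=1-\kappa k\ge Mn^{-1/3}$ and
$$\alpha_k=\kappa(k-1)\,\mathbb E\langle x_1x_2\rangle_k^2.$$
Define $\alpha_k'$ in the same way from $\langle\cdot\rangle_k'$. By exchangeability and Lemma 3.2(1) with $\ell=2$,
$$\alpha_{k+1}=\mathbb E\langle R^2\rangle_k+O\big(\mathbb E\langle|R|^3\rangle_k\big),\qquad \mathbb E\langle R^2\rangle_k=(1-g_k)\alpha_k+\kappa^2k\,\mathbb E\langle x_1^2\rangle_k^2.\tag{16}$$
The same holds with primes.

We use the following fact, which is immediate by induction. If $\beta_1=0$ and $\beta_{k+1}\le(1-g_k)\beta_k+e_k$ with $e_k\ge0$ nondecreasing, then $\beta_k\le e_k/g_k$.

Since $\mathbb E\langle|R|^3\rangle_k\le C/n$, this fact and (16) give $\mathbb E\langle R^2\rangle_k\le C/(ng_k)$. Cauchy–Schwarz between the second and fourth moments now improves the third, for both posteriors:
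$$\mathbb E\langle|R|^3\rangle_k\le Cn^{-7/6}g_k^{-1/2}.\tag{17}$$

Next we subtract the two versions of (16). By Jensen's inequality, $\mathbb E(\langle x_1^2\rangle_k')^2\ge1$. From $x_1^2=1+sx_1$ we get $\mathbb E\langle x_1^2\rangle_k^2\le1+C\,\mathbb E\langle x_1\rangle_k^2$. So the last term of (16) exceeds its primed version by at most $C\kappa\,\mathbb E\langle R\rangle_k\le Cn^{-4/3}$.

Thus $\beta_k=\alpha_k-\alpha_k'$ satisfies the recursion above with $e_k=Cn^{-7/6}g_k^{-1/2}$. By orthogonality of conditional expectations,
$$\kappa(k-1)\,\mathbb E\big(\langle x_1x_2\rangle_k-\langle x_1x_2\rangle_k'\big)^2=\beta_k\le Cn^{-7/6}g_k^{-3/2}.$$

Lemma 3.2(2) and (17) now bound the conditional mutual information $I(\mathbf r;G_{k+1}\mid G_k)$ by $Cn^{-7/6}g_k^{-3/2}$. By the chain rule,
$$I(\mathbf r;G_{k_0})\le Cn^{-7/6}\sum_{k<k_0}g_k^{-3/2}\le Cn^{-1/6}g_{k_0}^{-1/2}\le CM^{-1/2}.$$
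Pinsker's inequality completes the proof. ∎

### 3.5 Proof of Lemma 2.8

Let $S=\{k_0+1,\dots,n\}$, and expose these nodes in order. The chain rule, Lemma 3.2(2) and Lemma 2.6 give
$$\mathrm{KL}(\mathbb P_r^S\|\tilde{\mathbb P}_r)\le C\sum_{k=k_0}^{n-1}\mathbb E\langle R^2\rangle_k\le C(n-k_0)n^{-2/3}=O(1).\tag{18}$$
The same computation bounds $\mathrm{KL}(\mathbb P_r\|\tilde{\mathbb P}_r)$.

For the other direction we use a case of Corollary 1.11 of Mossel, Oleszkiewicz and Sen (2013). On a finite product probability space, let the operator $\mathcal T$ resample each coordinate independently with probability $\beta\in(0,1)$. Then every positive function $\phi$ satisfies
$$\mathbb E\log\mathcal T\phi\ge\beta^{-1}\log\mathbb E\phi^\beta .$$
If $\mathbb E\phi=1$, Jensen's inequality gives $\log\mathbb E\phi^\beta\ge-(1-\beta)\,\mathbb E\phi\log\phi$. With $\beta=1-1/w$, we obtain
$$-\mathbb E\log\mathcal T\phi\le\frac1{w-1}\,\mathbb E\phi\log\phi.\tag{19}$$

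Fix $G_{k_0}$, and take as coordinates the pairs that meet $S$, each with law Bernoulli$(p)$. Let $f$ and $f^S$ be their conditional densities under $\mathbb P_r$ and $\mathbb P_r^S$. These are the averages of $\prod(1+x_ux_v\eta_{uv})$ and $\prod(1+z_uz_v\eta_{uv})$ over the same law of the labels.

Resampling a pair with probability $\beta$ replaces $\eta_{uv}$ by $\eta_{uv}/w$ in these products. Let $\phi$ be obtained from $f^S$ by doing this only to the pairs inside $S$. Then $f=\mathcal T\phi$. By convexity, $\mathbb E\phi\log\phi\le\mathbb Ef^S\log f^S$.

Apply (19) and average over $G_{k_0}$, which has the same law in all three models. This gives
$$\mathrm{KL}(\tilde{\mathbb P}_r\|\mathbb P_r)\le\frac1{w-1}\,\mathrm{KL}(\mathbb P_r^S\|\tilde{\mathbb P}_r),$$
which is bounded by (18). ∎

### 3.6 Proof of Lemma 2.10

All constants here are uniform in $r\in[r_1,r_2]$, $g\le1/2$ and $h$. Put $q=\mathbb Em^2$ and $u=\mathbb E|m|^3$. Let $m'$ be the posterior mean of the root when its own label is withheld.

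Condition on the root having $j$ children, a number independent of its label. We are then in the setting of Section 3.1, with $m'=m_j$ and with $y_1,\dots,y_j$ independent copies of $\lambda m$ under the reference measure. Write $\sigma^2=\lambda^2q$. By (5),
$$q_i\le Ciq,\qquad q_i\ge i\sigma^2-Ci^2q^2.$$

For real $\xi$ and $\Delta$,
$$|\xi+\Delta|^3\le|\xi|^3+3\xi|\xi|\Delta+3|\xi|\Delta^2+|\Delta|^3.$$
Apply this to the martingale increments (3), noting that $V(\xi)^3(1+\xi y)^{-2}\le1+C|\xi|$. The result is
$$\mathbb E|m_{i+1}|^3\le\mathbb E|m_i|^3+|\lambda|^3u+Cq\,\mathbb E|m_i|,$$
and hence
$$\mathbb E|m_i|^3\le i|\lambda|^3u+C(iq)^{3/2}.\tag{20}$$
Averaging over $j$ gives $u\le Ch+|\lambda|u+Cq^{3/2}$. So $u\le C(h+q^{3/2})$.

Now insert $K(\xi,y)\ge s^2-2-C(|\xi|+|y|)$ and (20) into (4). Summing over $i<j$,
$$q_j\ge j\sigma^2+(s^2-2)\binom j2\sigma^4-Cj^3q\,(h+q^{3/2}).$$
Averaging over the Poisson variable $j$,
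$$\mathbb Em'^2\ge(1-g)q+\tfrac12(s^2-2)(1-g)^2q^2-Cq\,(h+q^{3/2}).$$

We have $q=\mathbb Em'^2+h(1-\mathbb Em'^2)$, and $s^2-2\ge c$ on $[r_1,r_2]$. So there are $q_*,c_*>0$ such that $q\le q_*$ implies
$$q\ge h/2+(1-g)q+c_*q^2 .$$
For $h=g^2/c_*$, this quadratic inequality has no real solution. Hence $q>q_*$, with $C_*=1/c_*$. ∎

## 4 Concluding remarks

For ratios below $r_*(\lambda)$ and known $d,\lambda$, the condition $n^{1/3}(d\lambda^2-1)\to+\infty$ is necessary and sufficient for estimating $r$. The lower bound applies to every statistic, including the Ising log partition function at any temperature. At $d\lambda^2=1$ and large degree, the boundary between ratios that can and cannot be estimated lies within $O(d^{-1/2})$ of $2+\sqrt3$.

Three questions are not settled here.

* We do not treat $r_*(\lambda)\le r\le2+\sqrt3$ at the threshold.
* Theorem 2.1 estimates $s^2$ with error $O(\nu^{-1/2}\log\nu)$. We expect $\nu^{-1/2}$ to be optimal for $1<r<r_*(\lambda)$, but our lower bound concerns consistency only.
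* Both estimators use $d$ and $\lambda$, and neither is shown to run in polynomial time.

## References

Abbe, E., Li, S. and Sly, A. (2023). Learning sparse graphons and the generalized Kesten–Stigum threshold. *Ann. Statist.* 51. arXiv:2006.07695.

Aizenman, M. and Barsky, D. (1987). Sharpness of the phase transition in percolation models. *Comm. Math. Phys.* 108.

Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. *COLT*. arXiv:1607.01760.

Bordenave, C., Lelarge, M. and Massoulié, L. (2015). Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. *FOCS*.

Borgs, C., Chayes, J., Mossel, E. and Roch, S. (2006). The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels. *FOCS*. arXiv:math/0604366.

Caltagirone, F., Lelarge, M. and Miolane, L. (2016). Recovering asymmetric communities in the stochastic block model. arXiv:1610.03680.

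Coja-Oghlan, A., Krzakala, F., Perkins, W. and Zdeborová, L. (2018). Information-theoretic thresholds from the cavity method. *Adv. Math.* 333.

Du, H. and Huang, B. (2026a). Fluctuations of the Sherrington–Kirkpatrick free energy at critical temperature. arXiv:2607.02172.

Du, H. and Huang, B. (2026b). Overlap distribution of the critical Sherrington–Kirkpatrick model. arXiv:2608.08752.

van der Hofstad, R. (2024). *Random Graphs and Complex Networks, Volume 2*. Cambridge University Press.

Hopkins, S. and Steurer, D. (2017). Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264.

Kanade, V., Mossel, E. and Schramm, T. (2016). Global and local information in clustering labeled block models. *IEEE Trans. Inform. Theory* 62.

Liu, L. (2017). On the log partition function of Ising model on stochastic block model. arXiv preprint, October 2017.

Liu, W. and Ning, N. (2019). Large degree asymptotics and the reconstruction threshold of the asymmetric binary channels. *J. Stat. Phys.* 174. arXiv:1812.06039.

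Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* 23. arXiv:1108.1210.

Mossel, E., Sly, A. and Sohn, Y. (2024). Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.

Ricci-Tersenghi, F., Semerjian, G. and Zdeborová, L. (2019). Typology of phase transitions in Bayesian inference problems. *Phys. Rev. E* 99.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Volumes I and II. Springer.
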